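# ONE LAPLACIAN AND ONE CONDITIONAL MEAN: A SHORT PROOF OF THE BERNOULLI RESTRICTED SINGULAR VALUE BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Oymak and Hassibi bounded the restricted singular value of a random sign matrix from below in terms of the Gaussian width, with the explicit constant 2.6. Their theorem has an expectation part, derived from Gordon's min-max theorem, and a probability part, whose proof is left out of their paper. We obtain both parts from a single bound on a Laplace transform. The proof uses only the heat equation and the inequalities of Jensen and Markov; no comparison or concentration theorem is assumed. It also removes the restriction $\varepsilon<0.99$ from the probability part and lowers its additive constant from 4 to 1.

***Index Terms***— restricted singular value, Bernoulli ensemble, Gaussian width, heat equation

## 1. INTRODUCTION

A structured signal $\mathbf x_0\in\mathbb R^n$ is commonly reconstructed from $m<n$ linear measurements by the convex program

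$$\min_{\mathbf x} f(\mathbf x)\quad\text{subject to}\quad \mathbf A\mathbf x=\mathbf A\mathbf x_0. \tag{1.1}$$

The program succeeds when $\mathbf A$ annihilates no descent direction of $f$ at $\mathbf x_0$. For Gaussian $\mathbf A$, the number of measurements this takes is essentially the squared Gaussian width of the cone of those directions [2–4].

Several methods apply to random signs. The small-ball method [5] and generic chaining [6] give the right order with unspecified constants. Universality [7] gives the sharp constant, with an error that depends on the ambient dimension. Theorem 3.1 of Oymak and Hassibi [1] has small explicit constants and no such error, and it is the theorem we reprove.

The argument in [1] builds a Gaussian matrix from a discrete one, compares expected restricted singular values, and invokes Gordon's min-max theorem. This gives the expectation part. The probability part is said there to need further work, and omitted proofs are referred to a technical report, which we have not seen.

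We make two simplifications. First, we never write the norm as a maximum. A single soft minimum then suffices, and computing its Laplacian takes the place of the min-max theorem. Second, we work with the Laplace transform throughout. One differential inequality then controls both the mean and the fluctuations, and Jensen's inequality carries both over to signs.

The ingredients have the following sources. The conditional second moment identity (2.2) is the Bernoulli case of the idea behind [1, Proposition 2.1]; we keep it and derive it directly. Our Proposition 2.1 is known in substance, being Gordon's bound [2] combined with Gaussian concentration (see [8] for related bounds for Lipschitz functions). The product in Lemma 2.1 also appears in Gordon's covariance computation. Smoothing by a soft minimum follows Chatterjee's proof of the Sudakov–Fernique inequality [9], and differentiating an exponential moment along a semigroup is a classical route to concentration [10].

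**Definition 1.1.** *For a nonzero closed cone $\mathcal C\subset\mathbb R^n$ and $\mathbf A\in\mathbb R^{m\times n}$, the restricted singular value is*

$$\sigma_{\mathcal C}(\mathbf A)=\min_{\mathbf v\in\mathcal C,\ \|\mathbf v\|=1}\|\mathbf A\mathbf v\|.$$

*The Gaussian width of a bounded set $T\subset\mathbb R^n$ is $\omega(T)=\mathbb E\sup_{\mathbf v\in T}\langle\mathbf g,\mathbf v\rangle$, where $\mathbf g\sim\mathcal N(0,\mathbf I_n)$. We write $\bar{\mathcal C}$ for the intersection of $\mathcal C$ with the unit ball.*

Both parts of the theorem will follow from the next estimate.

**Proposition 1.1.** *Let $\mathcal C\subset\mathbb R^n$ be a nonzero closed cone, and let $\mathbf B\in\mathbb R^{m\times n}$ have independent uniform $\pm1$ entries. Put $c=2/\pi$ and*

$$S=\sqrt{c\,\sigma_{\mathcal C}^2(\mathbf B)+(1-c)m},\qquad a=\sqrt m-\omega(\bar{\mathcal C})-1 .$$

*Then $\mathbb E\,e^{-\lambda S}\le e^{-\lambda a+\lambda^2/2}$ for every $\lambda>0$.*

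**Notation:** $\mathbf G\in\mathbb R^{m\times n}$, $\mathbf z\in\mathbb R^m$ and $\mathbf g\in\mathbb R^n$ are independent, with i.i.d. $\mathcal N(0,1)$ entries. Norms are Euclidean (Frobenius for matrices). A subscript on $\nabla$ or $\Delta$ names the variable of differentiation. By the *heat equation* we mean the identity

$$\frac{d}{ds}\,\mathbb E\,\psi(\sqrt s\,\boldsymbol\gamma)=\frac12\,\mathbb E\,\Delta\psi(\sqrt s\,\boldsymbol\gamma),\qquad s>0,$$

for a standard normal vector $\boldsymbol\gamma$. It follows from one integration by parts whenever $\psi$ is smooth and its derivatives of order at most two grow at most exponentially.

## 2. HEAT FLOW OF A SOFT MINIMUM

Fix a finite nonempty set $T\subset\mathbb R^n$ of unit vectors, a smooth 1-Lipschitz function $\varphi:\mathbb R^m\to\mathbb R$, and $\beta>0$. For $\mathbf A\in\mathbb R^{m\times n}$, $\mathbf y\in\mathbb R^m$ and $\mathbf h\in\mathbb R^n$, set

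$$X_{\mathbf v}=\varphi(\mathbf A\mathbf v+\mathbf y)-\langle\mathbf h,\mathbf v\rangle,\qquad F(\mathbf A,\mathbf y,\mathbf h)=-\frac1\beta\log\sum_{\mathbf v\in T}e^{-\beta X_{\mathbf v}} .$$

The function $F$ differs from $\min_{\mathbf v}X_{\mathbf v}$ by at most $\beta^{-1}\log|T|$.

### 2.1. A pointwise inequality

**Lemma 2.1.** *We have $\|\nabla_{\mathbf A}F\|\le1$ and $\Delta_{\mathbf A}F\ge\Delta_{\mathbf y}F+\Delta_{\mathbf h}F$.*

*Proof.* Let $p_{\mathbf v}=e^{-\beta X_{\mathbf v}}/\sum_{\mathbf w}e^{-\beta X_{\mathbf w}}$ and $\mathbf u_{\mathbf v}=\nabla\varphi(\mathbf A\mathbf v+\mathbf y)$, so that $\|\mathbf u_{\mathbf v}\|\le1$. In each of the three variables, the chain rule gives

$$\nabla F=\sum_{\mathbf v}p_{\mathbf v}\nabla X_{\mathbf v},\qquad \Delta F=\sum_{\mathbf v}p_{\mathbf v}\big(\Delta X_{\mathbf v}-\beta\|\nabla X_{\mathbf v}\|^2\big)+\beta\|\nabla F\|^2 .$$

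The gradients of $X_{\mathbf v}$ in $\mathbf A$, $\mathbf y$ and $\mathbf h$ are $\mathbf u_{\mathbf v}\mathbf v^{\mathsf T}$, $\mathbf u_{\mathbf v}$ and $-\mathbf v$. This proves the first claim. Since $\|\mathbf v\|=1$, the quantity $\Delta X_{\mathbf v}-\beta\|\nabla X_{\mathbf v}\|^2$ is the same for $\mathbf A$ as for $\mathbf y$, and it equals $-\beta$ for $\mathbf h$. Therefore

$$\begin{aligned}(\Delta_{\mathbf A}-\Delta_{\mathbf y}-\Delta_{\mathbf h})F&=\beta\big(1+\|\nabla_{\mathbf A}F\|^2-\|\nabla_{\mathbf y}F\|^2-\|\nabla_{\mathbf h}F\|^2\big)\\&=\beta\sum_{\mathbf v,\mathbf w}p_{\mathbf v}p_{\mathbf w}\big(1-\langle\mathbf u_{\mathbf v},\mathbf u_{\mathbf w}\rangle\big)\big(1-\langle\mathbf v,\mathbf w\rangle\big)\ \ge\ 0.\qquad\square\end{aligned}$$

### 2.2. From the Laplacian to Gaussian matrices

**Proposition 2.1.** *For every 1-Lipschitz $\varphi:\mathbb R^m\to\mathbb R$ and every $\lambda>0$,*

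$$\mathbb E\exp\Big(-\lambda\min_{\mathbf v\in T}\varphi(\mathbf G\mathbf v)\Big)\le\exp\Big(-\lambda\big(\mathbb E\varphi(\mathbf z)-\omega(T)\big)+\frac{\lambda^2}2\Big). \tag{2.1}$$

*Proof.* Mollification keeps $\varphi$ 1-Lipschitz and approximates it uniformly. We may thus assume that $\varphi$ is smooth with bounded derivatives of every positive order. The same is then true of $F$, which justifies differentiating under the expectations below. For $0\le s\le1$, define

$$U_s(\mathbf A)=\mathbb E\,F\big(\mathbf A,\sqrt{1-s}\,\mathbf z,\sqrt{1-s}\,\mathbf g\big),\qquad H(s)=\mathbb E\,e^{-\lambda U_s(\sqrt s\,\mathbf G)} .$$

Lemma 2.1 and the heat equation in $(\mathbf y,\mathbf h)$ give $\|\nabla U_s\|\le1$ and $\partial_sU_s+\frac12\Delta U_s\ge0$. For $0<s<1$, the heat equation in $\mathbf A$ then gives

$$H'(s)=\mathbb E\Big[e^{-\lambda U_s}\Big(\frac{\lambda^2}2\|\nabla U_s\|^2-\lambda\big(\partial_sU_s+\tfrac12\Delta U_s\big)\Big)\Big]\le\frac{\lambda^2}2H(s),$$

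where the integrand is evaluated at $\sqrt s\,\mathbf G$. Hence $H(1)\le e^{\lambda^2/2}H(0)$, that is,

$$\mathbb E\,e^{-\lambda F(\mathbf G,0,0)}\le\exp\big(-\lambda\,\mathbb EF(0,\mathbf z,\mathbf g)+\lambda^2/2\big).$$

As $\beta\to\infty$, we have $F(\mathbf G,0,0)\to\min_{\mathbf v}\varphi(\mathbf G\mathbf v)$ and $F(0,\mathbf z,\mathbf g)\to\varphi(\mathbf z)-\max_{\mathbf v}\langle\mathbf g,\mathbf v\rangle$, both uniformly. This gives (2.1). $\square$

### 2.3. Proof of Proposition 1.1

For each of the $2^{mn}$ sign matrices, choose a unit vector of $\mathcal C$ attaining its restricted singular value. These vectors form a finite set $T$ with $\omega(T)\le\omega(\bar{\mathcal C})$.

Realize $\mathbf B$ as the matrix of signs of $\mathbf G$. The moduli $|G_{ij}|$ are independent of $\mathbf B$ and of each other, with mean $\sqrt c$ and variance $1-c$. So, given $\mathbf B$ and a unit vector $\mathbf v$, the vector $\mathbf G\mathbf v$ has mean $\sqrt c\,\mathbf B\mathbf v$ and covariance $(1-c)\mathbf I_m$. Thus

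$$\mathbb E\big[\|\mathbf G\mathbf v\|^2\,\big|\,\mathbf B\big]=c\|\mathbf B\mathbf v\|^2+(1-c)m. \tag{2.2}$$

Taking square roots and minimizing over $T$, we get

$$S\ge\min_{\mathbf v\in T}\mathbb E\big[\|\mathbf G\mathbf v\|\,\big|\,\mathbf B\big]\ge\mathbb E\Big[\min_{\mathbf v\in T}\|\mathbf G\mathbf v\|\,\Big|\,\mathbf B\Big]. \tag{2.3}$$

By Jensen's inequality, $\mathbb Ee^{-\lambda S}$ is at most the left side of (2.1) with $\varphi=\|\cdot\|$. It remains to check that $\mathbb E\|\mathbf z\|\ge\sqrt m-1$, and this follows from

$$2\sqrt m\,\big(\sqrt m-\mathbb E\|\mathbf z\|\big)=\mathbb E\big(\|\mathbf z\|-\sqrt m\big)^2\le\frac{\mathbb E\big(\|\mathbf z\|^2-m\big)^2}{m}=2.\qquad\square$$

## 3. SAMPLE COMPLEXITY OF SIGN MATRICES

The following statement contains Theorem 3.1 of [1]. There, the second part assumes $\varepsilon<0.99$ and has $t+4$ in place of $t+1$.

**Theorem 3.1.** *Let $\mathcal C\subset\mathbb R^n$ be a nonzero closed cone, let $\mathbf B\in\mathbb R^{m\times n}$ have independent uniform $\pm1$ entries, and let $0\le\varepsilon<1$ and $t\ge0$.*

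*(i) If $\sqrt m\ge\dfrac{2.6}{1-\sqrt\varepsilon}\,\big(\omega(\bar{\mathcal C})+1\big)$, then $\mathbb E\,\sigma^2_{\mathcal C}(\mathbf B)\ge\varepsilon m$.*

*(ii) If $\sqrt m\ge\dfrac{2.6}{1-\sqrt\varepsilon}\,\big(\omega(\bar{\mathcal C})+t+1\big)$, then $\sigma^2_{\mathcal C}(\mathbf B)\ge\varepsilon m$ with probability at least $1-e^{-t^2/2}$.*

*Proof.* For $0\le r\le1$,

$$\sqrt{cr^2+1-c}\ \le\ 1-\frac{1-r}{2.6}.$$

Indeed, the left side is convex and the right side is affine. They agree at $r=1$, and at $r=0$ we have $\sqrt{1-c}<0.61<1-1/2.6$. Taking $r=\sqrt\varepsilon$, we see that the hypothesis of (ii) implies

$$a-t\ \ge\ \sqrt{c\,\varepsilon m+(1-c)m}, \tag{3.1}$$

and that the hypothesis of (i) implies the same with $t=0$.

For (i), Proposition 1.1 and Jensen's inequality give $\mathbb ES\ge a-\lambda/2$ for all $\lambda>0$. Hence $\mathbb ES^2\ge a^2\ge c\,\varepsilon m+(1-c)m$, which is the claim.

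For (ii), we may assume $t>0$. Proposition 1.1 with $\lambda=t$ and Markov's inequality give $\mathbb P(S<a-t)\le e^{-t^2/2}$. Outside this event, (3.1) yields $\sigma_{\mathcal C}^2(\mathbf B)\ge\varepsilon m$. $\square$

To apply this to (1.1), let $\mathcal C$ be the closure of the cone of descent directions and take $\varepsilon>0$ small. Any $m>6.76\,(\omega(\bar{\mathcal C})+t+1)^2$ Bernoulli measurements then recover $\mathbf x_0$ with probability at least $1-e^{-t^2/2}$.

## 4. AN EXTENSION TO CORRUPTED MEASUREMENTS

When the measurements are corrupted, one needs $\mathbf B\mathbf v$ to stay away from a second closed cone $\mathcal K\subset\mathbb R^m$. The relevant quantity is

$$d(\mathbf B)=\min_{\mathbf v\in\mathcal C,\ \|\mathbf v\|=1}\operatorname{dist}(\mathbf B\mathbf v,\mathcal K).$$

If $\mathcal K$ is the polar of a closed convex cone $\mathcal M$, this is the quantity $\sigma_{\mathcal C,\mathcal M}(\mathbf B)$ of [1, Section 4.1].

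**Proposition 4.1.** *For $t\ge 0$, with probability at least $1-e^{-t^2/2}$,*

$$\sqrt{c\,d(\mathbf B)^2+(1-c)m}\ \ge\ \mathbb E\operatorname{dist}(\mathbf z,\mathcal K)-\omega(\bar{\mathcal C})-t .$$

*Proof.* Let $T$ consist of one minimizer in the definition of $d$ for each sign matrix. For $\mathbf k\in\mathcal K$, the computation behind (2.2) gives

$$\mathbb E\big[\|\mathbf G\mathbf v-\sqrt c\,\mathbf k\|^2\,\big|\,\mathbf B\big]=c\|\mathbf B\mathbf v-\mathbf k\|^2+(1-c)m.$$

Since $\sqrt c\,\mathbf k\in\mathcal K$, minimizing over $\mathbf v\in T$ and $\mathbf k\in\mathcal K$ gives (2.3) with $d$ in place of $\sigma_{\mathcal C}$ and $\varphi=\operatorname{dist}(\cdot,\mathcal K)$ in place of the norm. Now apply Jensen's inequality, (2.1) and Markov's inequality as before. $\square$

## 5. CONCLUDING REMARKS

For a reader who takes Gordon's inequality as given, our proof of part (i) is a trimmed form of the one in [1]. The gain is that the min-max theorem is no longer a prerequisite and that part (ii) needs no argument of its own.

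The leading constant is not improved. The proof allows 2.6 to be replaced by $(1-\sqrt{1-2/\pi})^{-1}<2.52$, a value already implicit in [1]. The loss comes from the conditional variance $(1-c)m$ in (2.2).
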